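\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\definedas{\triangleq}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\Q{{\mathbb Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Finite-State Prefix Codes Optimal for Power Laws:\\ A Pisot--Salem Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p(i)=Ci^{-s}(1+O(1/i))$ be a nonincreasing probability distribution on the positive integers. We seek a binary prefix code minimizing either expected length ($a=1$) or the exponential mean of length with base $a$. The problem is nondegenerate when $\gamma=(2a)^{1/s}$ lies strictly between $1$ and $2$. In this range, we prove that some such distribution has an optimal code recognized by a finite automaton if and only if $\gamma$ is a Pisot or Salem number. For expected length, this rules out every algebraic exponent $s$. If $\gamma$ is a Pisot number, finite-state optimal codes exist for all Zipf--Mandelbrot laws $p(i)\propto(i+q)^{-s}$ with $q$ outside a closed set of Hausdorff dimension zero. No exceptions occur when $\gamma$ is the golden ratio. We also solve infinitely many zeta distributions in closed form: for each $k\geq2$, the Fibonacci code of order $k$ minimizes expected length for the zeta distribution with exponent $1/\log_2\phi_k$, where $\phi_k$ is the growth rate of the order-$k$ Fibonacci numbers. The results extend to exponential redundancy penalties, with a restriction when $k=2$.
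\end{abstract}

\section{Introduction, Motivation, and Main Results}
\label{intro}

Huffman's algorithm~\cite{Huff} begins with the two least probable symbols, which an infinite alphabet does not have. Optimal codes for infinite alphabets have therefore been found one family at a time. Golomb codes are optimal for geometric distributions~\cite{Golo,GaVV}, and codes with a unary tail are optimal for Poisson and other light-tailed distributions~\cite{Humb,KHN}. Further solutions cover two-sided geometric distributions~\cite{MSW} and certain pairs of geometric variables~\cite{BCSV}. Baer~\cite{Baer07,Baer08} extended the geometric and light-tailed solutions to Campbell's exponential penalty~\cite{Camp},
\begin{equation}
L_a\definedas\log_a\sum_i p(i)a^{l(i)},
\label{pen}
\end{equation}
where $l(i)$ is the length of the $i$th codeword. As usual, $a=1$ stands for the limiting penalty $\sum_ip(i)l(i)$.

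Golomb and unary-ended codes are usable because they have finite descriptions. Call a prefix code {\it finite-state} if its set of codewords is a regular language (cf.~\cite{CaDe}). A finite automaton then splits the bit stream into codewords, and codewords are converted to and from their ranks by counting paths in the automaton. Golomb and unary-ended codes are finite-state, so the two classes of sources in~\cite{Baer07} have finite-state optimal codes for every $a$. This paper asks when the same is true of a power law.

Throughout, $P=\{p(i)\}$ is positive and nonincreasing on $\{1,2,\ldots\}$. It is a {\it power law with exponent} $s>1$ if
$$p(i)=C\,r(i)^{-s},\qquad r(i)=i+O(1),$$
or equivalently $p(i)=Ci^{-s}(1+O(1/i))$. It has {\it shift} $q$ if also $r(i)-i\to q$. The {\it Zipf--Mandelbrot law} has $r(i)=i+q$ with $q>-1$, and the {\it zeta distribution} is the case $q=0$. Other examples are the Gauss--Kuzmin law ($s=2$, $q=1$) and the Yule--Simon laws ($q=(s-1)/2$).

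Many codes have been designed for these sources~\cite{Elia,BoVi,BaerPL,Merh}. Fibonacci codes~\cite{ApFr}, in particular, are known to compress Zipf-like data well~\cite{KlBN}. The guarantees, however, are redundancy bounds or numerical comparisons. Baer~\cite{BaerPL} lists the zeta, Gauss--Kuzmin, and Yule--Simon laws as having no known optimal code. Recent work gives a code of bounded redundancy for zeta distributions~\cite{Merh} and conditions that fix the first codeword length of an infinite source~\cite{LiYa}. We know of no published exact solution for a power law in the above sense.

The answer turns out to depend on the arithmetic of the {\it growth rate}
$$\gamma\definedas(2a)^{1/s}.$$
If $\gamma\leq1$, the unary code is optimal. If $\gamma\geq2$, the relevant R\'{e}nyi entropy is infinite, and so is every penalty~\cite{Baer07}. {\it We assume $1<\gamma<2$ from now on}; this is automatic for $a=1$. An optimal code of finite penalty then exists~\cite{LTZ,Baer06}.

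A real algebraic integer greater than $1$ is a {\it Pisot number} if its other conjugates lie in the open unit disc. It is a {\it Salem number} if they lie in the closed unit disc, with at least one on the boundary~\cite{Sale}. Our results are as follows.
\begin{itemize}
\item In Section~\ref{zeta}, the Fibonacci code of order $k$ is shown to be optimal for the zeta distribution when $\gamma^k=\gamma^{k-1}+\cdots+1$, provided that $k\geq3$, or that $k=2$ and $s\leq2$. For expected length this covers every $k\geq2$, the exponents being $s\approx1.4404,\ 1.1375,\ 1.0562,\ldots$.
\item In Section~\ref{other}, we prove that some power law with exponent $s$ has a finite-state optimal code if and only if $\gamma$ is a Pisot or Salem number. For other $\gamma$, no optimal code is even an unambiguous context-free language.
\item In Section~\ref{pisot}, we prove that for Pisot $\gamma$, every power law whose shift lies outside a closed set of Hausdorff dimension zero has a finite-state optimal code. For the golden ratio this holds for every shift.
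\end{itemize}
Section~\ref{red} treats redundancy penalties.

We describe a code by its level counts, as is common in dynamic programs for finite alphabets~\cite{LaPr}. Sorting the codewords by length never increases the penalty, so we take $l(i)$ to be nondecreasing. Let $m_n$ be the number of codewords of length at most $n$, and $\nu_n$ the number of length exactly $n$. We call $m=(m_n)_{n\geq0}$ the {\it profile} and write $M(z)=\sum m_nz^n$. By the Kraft inequality, the profiles are exactly the unbounded nondecreasing sequences of nonnegative integers with
\begin{equation}
\sum_{n\geq0}m_n2^{-n-1}\leq1 .
\label{kraft}
\end{equation}
A profile is {\it complete} if equality holds. With $T(u)=\sum_{i>u}p(i)$, define the {\it cost}
$$\Lambda(m)\definedas\sum_ip(i)\sum_{n=0}^{l(i)-1}a^n=\sum_{n\geq0}a^nT(m_n).$$
This is expected length if $a=1$. Otherwise $L_a=\log_a(1+(a-1)\Lambda)$, which increases with $\Lambda$. In all cases, then, we minimize $\Lambda$. If $m_n$ is of order $\gamma^n$, the terms of the last sum are $O((\gamma/2)^n)$ and the cost is finite. We also write
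$$\kappa\definedas a\gamma^{-s-1}=\frac1{2\gamma}.$$

\section{Zeta Distribution with Exponential Penalty}
\label{zeta}

For $k\geq2$, the {\it Fibonacci code of order $k$}, or F$k$, consists of the binary words in which $1^k$ occurs exactly once, at the end. They are assigned to symbols in order of length:
$$
\begin{array}{rll}
\hline\hline
i&\mbox{F2}&\mbox{F3}\\
\hline
1&11&111\\
2&011&0111\\
3&0011&00111\\
4&1011&10111\\
5&00011&000111\\
6&01011&010111\\
7&10011&100111\\
8&000011&110111\\
\vdots&\ \vdots&\ \vdots
\end{array}
$$
The set of codewords is $\{0,10,\ldots,1^{k-1}0\}^*1^k$. Hence
\begin{equation}
M(z)=\frac{z^k}{(1-z)(1-z-\cdots-z^k)}=\frac{z^k}{1-2z+z^{k+1}},
\label{fibgf}
\end{equation}
and the code is complete because $M(1/2)=2$. Let $\phi_k$ be the root in $(1,2)$ of $x^k=x^{k-1}+\cdots+1$. It is a Pisot number~\cite{Brau}, and $\phi\definedas\phi_2$ is the golden ratio.

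\begin{theorem}
\label{fib}
Suppose $(2a)^{1/s}=\phi_k$, where either $k\geq3$ and $s>1$, or $k=2$ and $1<s\leq2$. Then F$k$ is optimal for the zeta distribution with exponent $s$, and every optimal code has the same codeword lengths. In particular, for every $k\geq2$, F$k$ minimizes expected length when $s=1/\log_2\phi_k$.
\end{theorem}

The proof starts from the standard Lagrangian bound for discrete allocation problems~\cite{Ever}, which here takes the following form.

\begin{lemma}
\label{lagr}
For a power law and a constant $\xi>0$, put $\theta_n=\xi\gamma^n$ and $\rho_n(u)=\sum_{i=1}^u(\theta_n^{-s}-r(i)^{-s})$. If $m$ and $m'$ are profiles of finite cost and $m$ is complete, then
\begin{equation}
\Lambda(m')-\Lambda(m)\geq C\sum_{n\geq0}a^n\left[\rho_n(m_n')-\rho_n(m_n)\right].
\label{dual}
\end{equation}
In particular, if no $r(i)$ equals any $\theta_n$ and $m_n=\#\{i:r(i)<\theta_n\}$ is a complete profile, then it is the only optimal profile.
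\end{lemma}

\begin{IEEEproof}
Since $a^n\theta_n^{-s}=\xi^{-s}2^{-n}$, the right side of (\ref{dual}) equals the left side plus $C\xi^{-s}\sum2^{-n}(m'_n-m_n)$. The latter is at most $0$ by (\ref{kraft}). In the special case, $m_n$ is the unique minimizer of $\rho_n$ for each $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{fib}]
First let $k\geq3$. Partial fractions in (\ref{fibgf}) give
$$\delta_n\definedas\xi\gamma^n-m_n\longrightarrow\frac1{k-1}\in(0,1),\qquad\mbox{where }\ \xi=\frac{\gamma^{1-k}}{2-(k+1)\gamma^{-k}}.$$
By Lemma~\ref{lagr}, it suffices to show that $0<\delta_n<1$ for all $n\geq0$.

Since $\gamma>3/2$, we have $\gamma^k=1+\gamma+\cdots+\gamma^{k-1}>k+1$, so $0<\xi\gamma^{k-1}<1$. This settles $n<k$, where $m_n=0$. For $n\geq k$, both $m_n$ and $\gamma^n$ satisfy the recurrence given by the denominator of (\ref{fibgf}), so
$$\delta_n=\tfrac12(\delta_{n+1}+\delta_{n-k}).$$
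If some $\delta_n$ were at least $1$, the sequence would attain its maximum at a last index. That index would be at least $k$, contradicting this identity. The same argument with the minimum excludes $\delta_n\leq0$.

Now let $k=2$. Then $m_n=F_{n+1}-1$, where $F_1=F_2=1,\ F_3=2,\ldots$ are the Fibonacci numbers. In this case we choose $\xi$ according to the competing code. Let $m'\neq m$ have finite cost, and let $N$ be the first index at which the profiles differ. Every profile starts with $0$, so $N\geq1$. Put
$$t=F_{N+1}-0.15,\qquad\theta_n=t\phi^{n-N},\qquad\Delta_n=\rho_n(m'_n)-\rho_n(m_n).$$
If $m'_N>m_N$, then convexity of $x^{-s-1}$, together with $t\geq0.85$ and $s\leq2$, gives
$$\Delta_N\geq t^{-s}-(t+0.15)^{-s}\geq0.15\,s\,(t+0.075)^{-s-1}\geq0.15\left(\tfrac{34}{37}\right)^3s\,t^{-s-1}>0.116\,s\,t^{-s-1}.$$
If $m'_N<m_N$, then $\Delta_N\geq(t-0.85)^{-s}-t^{-s}\geq0.85\,s\,t^{-s-1}$, which is larger still.

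For $n=N+j$ with $j\geq1$, Binet's formula gives
$$\omega_j\definedas F_{n+1}-\theta_n=0.15\,\phi^j+\eta F_j,\qquad\eta=(-1/\phi)^{N+1}\in[-\phi^{-3},\phi^{-2}].$$
This is positive, because $F_j\leq\phi^{j-1}$ and $\phi^{-4}<0.15$. Thus $\Delta_n\geq0$ when $m'_n\geq m_n$. When $m'_n=m_n-h$ with $h>0$, the tangent to $x^{-s}$ at $\theta_n$ gives
$$\Delta_n=\sum_{u=1}^h\left[(F_{n+1}-u)^{-s}-\theta_n^{-s}\right]\geq s\,\theta_n^{-s-1}\sum_{u=1}^h(u-\omega_j)\geq-\frac s2\,\theta_n^{-s-1}\left(\omega_j-\tfrac12\right)^2.$$
Substituting into (\ref{dual}),
$$\Lambda(m')-\Lambda(m)\geq Cs\,a^Nt^{-s-1}\left(0.116-\frac S2\right),\qquad S=\sum_{j\geq1}\kappa^j\left(\omega_j-\tfrac12\right)^2 .$$
Here $\kappa=1/(2\phi)$. Write $S=S_0+2S_1\eta+S_2\eta^2$. Geometric series and the generating functions of $F_j$ and $F_j^2$ yield
\begin{align*}
S_0&=0.0225\,\phi^3-0.15+\frac1{4\sqrt5}<0.0572,\\
0<S_1&=0.3-\frac{\kappa}{2(1-\kappa-\kappa^2)}<0.0406,\\
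S_2&=\frac{\kappa(1-\kappa)}{(1+\kappa)(1-3\kappa+\kappa^2)}<0.9685.
\end{align*}
Since $|\eta|<0.382$, we get $S<0.23$. Hence $\Lambda(m')>\Lambda(m)$.
\end{IEEEproof}

As an example with a nonlinear penalty, take $p(i)=6/(\pi i)^2$. For every $k\geq2$, F$k$ is optimal at $a=\phi_k^2/2$. By contrast, the next section shows that this source has no finite-state optimal code at any rational $a\in(1/2,2)$.

\section{Other Power-Law Sources}
\label{other}

We now determine the pairs $(s,a)$ for which a solution of this kind is possible.

\begin{theorem}
\label{crit}
Let $s>1$ and $\gamma=(2a)^{1/s}\in(1,2)$. For the penalty with parameter $a$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma$ is a Pisot or Salem number.
\item[(ii)] Some Zipf--Mandelbrot law with exponent $s$ has a finite-state optimal code.
\item[(iii)] Some power law with exponent $s$ has an optimal code for which $M(z)$ is algebraic over $\Q(z)$.
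\end{enumerate}
When they hold, the shifts that work in (ii) include infinitely many disjoint intervals of length $1/7$.
\end{theorem}

Unambiguous context-free languages have algebraic length generating functions~\cite{ChSc}. Condition (iii) therefore covers finite-state codes, codes recognized by deterministic pushdown automata, and codes whose counts $\nu_n$ eventually obey a linear recurrence with constant coefficients.

Necessity rests on locating every optimal profile to within a bounded error. The first step strengthens the smoothness observation in~\cite{BaerPL}.

\begin{lemma}
\label{tail}
Every optimal profile for a power law is complete and has $\nu_n\to\infty$. For large $n$ it satisfies
\begin{equation}
r(m_{n+1}+2)\geq\gamma\,r(m_n),\qquad r(m_{n+1}-1)\leq\gamma\,r(m_n+1).
\label{exch}
\end{equation}
Consequently, $m_n=\xi\gamma^n+O(1)$ for some $\xi>0$.
\end{lemma}

\begin{IEEEproof}
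If (\ref{kraft}) were strict, a sufficiently long codeword could be shortened. So the profile is complete.

Since $2a>1$, there is an integer $R$ with $2a(1-(2/3)^R)>1$. Fix $K\geq1$, and suppose that $l(i)=n$ and $l(i+K)\geq n+2$. Lengthen codeword $i$ by one bit. This costs $p(i)a^n$ and frees Kraft mass $2^{-n-1}$. Then take $j=i+K,\ldots,i+K+R-1$ in turn, and shorten codeword $j$ as far as the unspent mass $B$ allows, say to length $t$.

Because the lengths are nondecreasing, $B$ is a multiple of $2^{-l(j)}$. Thus, if $B>0$, we have $t<l(j)$ and
$$B<2^{1-t}-2^{-l(j)}\leq3\,(2^{-t}-2^{-l(j)}).$$
Each turn therefore spends at least a third of what remains. Also $t\geq n+1$, since $2^{-n}-2^{-l(j)}>2^{-n-1}$. Shortening codeword $j$ from $u+1$ to $u\geq n+1$ bits saves $2p(j)(2a)^u\geq2p(j)(2a)^{n+1}$ per unit of mass. The total saving is thus at least
$$2a\left(1-(2/3)^R\right)p(i+K+R)\,a^n .$$
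For large $i$ this exceeds $p(i)a^n$, contradicting optimality. Hence $l(i+K)\leq l(i)+1$ for all large $i$. Taking $i=m_{n-1}$ gives $\nu_n\geq K$ for all large $n$.

It follows that, for large $n$, adding $(-1,2)$ or $(1,-2)$ to $(m_n,m_{n+1})$ gives another profile. Neither change can lower the cost, so
\begin{align*}
p(m_n)&\geq a\,[p(m_{n+1}+1)+p(m_{n+1}+2)]\geq2a\,p(m_{n+1}+2),\\
p(m_n+1)&\leq a\,[p(m_{n+1})+p(m_{n+1}-1)]\leq2a\,p(m_{n+1}-1).
\end{align*}
This is (\ref{exch}), which implies $m_{n+1}-\gamma m_n=O(1)$. Therefore $\gamma^{-n}m_n$ converges to some $\xi$ with error $O(\gamma^{-n})$. As $m_n$ is unbounded, $\xi>0$.
\end{IEEEproof}

To pass from counts to automata we use two published results. A sequence is {\it ${\mathbb N}$-rational} if it counts, by length, the paths between two sets of vertices in a finite directed multigraph. By Soittola's theorem~\cite{Soit}, a nonnegative integer sequence is ${\mathbb N}$-rational if its generating function is rational and has a unique pole of least modulus. By the theorem of Bassino, B\'{e}al, and Perrin~\cite{BBP}, every ${\mathbb N}$-rational sequence with $\sum\nu_n2^{-n}\leq1$ is the sequence of length counts of a regular binary prefix code.

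\begin{lemma}
\label{real}
If an optimal profile for a power law has rational $M(z)$, it is the profile of a finite-state code.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{tail}, $1/\gamma$ is the only pole of $\sum\nu_nz^n=(1-z)M(z)$ in the open unit disc. Apply the two results just quoted.
\end{IEEEproof}

The arithmetic in the next proof is the classical argument on powers lying close to integers~\cite{Sale}. It uses two results of Fatou~\cite{Fato}. First, an algebraic power series with bounded integer coefficients is rational. Second, a rational power series with integer coefficients has a reduced denominator in $\Z[z]$ with constant term~$1$.

\begin{IEEEproof}[Proof of Theorem~\ref{crit}]
A regular language has a rational generating function, so (ii) implies (iii).

Assume (iii), and let $A(z)\in\Z[z]$ be the leading coefficient of a polynomial equation for $M$. By Lemma~\ref{tail}, $M(z)-\xi/(1-\gamma z)$ has bounded coefficients. Thus $M$ has a pole at $1/\gamma$, which forces $A(1/\gamma)=0$. The algebraic series $A(z)M(z)$ then has bounded integer coefficients, so $M$ is rational. Its reduced denominator lies in $\Z[z]$, has constant term $1$, and vanishes at $1/\gamma$. Hence $\gamma$ is an algebraic integer, and the reciprocal of each conjugate is a pole of $M$. The only pole in the open unit disc is $1/\gamma$, so (i) holds.

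Assume (i). We construct a complete profile to which Lemma~\ref{lagr} applies. Minkowski's convex body theorem gives a positive $\alpha\in\Z[\gamma]$ whose images under the other embeddings of $\Q(\gamma)$ have absolute values summing to at most $1/7$. The integers $u_n=\mathrm{Tr}(\alpha\gamma^n)$ then satisfy $|u_n-\alpha\gamma^n|\leq1/7$ for $n\geq0$. For $n\geq1$, put
$$t_n=2u_{n-1}-u_n,\qquad I_n=u_n-u_{n-1}.$$
With $\xi_0=\alpha(2/\gamma-1)>0$, we have $|t_n-\xi_0\gamma^n|\leq3/7$. Both $t_n$ and $I_n$ are eventually positive and increasing.

Since $\lceil\log_2I_n\rceil=n\log_2\gamma+O(1)$ and $\gamma<2$, there are arbitrarily large $j$ for which $\lceil\log_2I_j\rceil$ and $\lceil\log_2I_{j+1}\rceil$ have a common value $N$. Then $I_{j+1}\leq2^N<2I_j$. In terms of the integer $c=u_j-2^N$, this says
$$t_j<c\leq t_{j+1}.$$
Take any $q$ with $|q-(c-1/2)|<1/14$, and let $\theta_n=\xi_0\gamma^{n-N+j+1}$. No $i+q$ with $i\geq1$ equals any $\theta_n$, and
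$$m_n\definedas\#\{i\geq1:i+q<\theta_n\}=
\begin{cases}0,&n<N,\\ t_{n-N+j+1}-c,&n\geq N.\end{cases}$$
The Kraft sum telescopes:
$$\sum_nm_n2^{-n-1}=2^{-N}\sum_{i\geq1}2^{-i}(2u_{j+i-1}-u_{j+i}-c)=2^{-N}(u_j-c)=1.$$
By Lemma~\ref{lagr}, $m$ is optimal for the Zipf--Mandelbrot law with shift $q$. The sequence $u_n$ is linearly recurrent, so $M$ is rational, and Lemma~\ref{real} gives (ii). The last assertion follows because $c\to\infty$ with $j$.
\end{IEEEproof}

\begin{corollary}
\label{alg}
Suppose that $a$ is rational, $s>1$ is algebraic, and $1<\gamma<2$. Then no optimal code for a power law with exponent $s$ is finite-state or unambiguous context-free.
\end{corollary}

\begin{IEEEproof}
If $s$ is irrational, $\gamma$ is transcendental by the Gelfond--Schneider theorem. If $s$ is rational, some power of $\gamma$ is rational, so all conjugates of $\gamma$ have modulus $\gamma>1$. Such a number is Pisot or Salem only if it is an integer, and $1<\gamma<2$.
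\end{IEEEproof}

For expected length, this applies to the Gauss--Kuzmin law and to all the zeta and Yule--Simon laws tabulated in~\cite{BaerPL}.

\section{Power Laws with Pisot Growth Rate}
\label{pisot}

The construction above fits the shift to the code. For Pisot numbers, almost any shift will do.

\begin{theorem}
\label{generic}
For each Pisot number $\gamma\in(1,2)$ there is a closed set $E_\gamma\subset\R$ of Hausdorff dimension zero with the following property. Suppose $(2a)^{1/s}=\gamma$, and let $P$ be a power law with exponent $s$ and shift $q\notin E_\gamma$. Then every optimal code for $P$ has the same codeword lengths as a finite-state code.
\end{theorem}

The proof has three steps. We encode an optimal profile by a bounded sequence of integer digits, whose limits solve a quadratic problem depending only on $\gamma$ and $q$. We then show that a long block of digits can have two continuations only for a very small set of shifts. Finally, we count blocks.

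A series in $z$ acts on sequences with $z$ as the unit delay, $(zv)_n=v_{n-1}$. A constant also denotes the constant sequence. Put
$$D=1-\gamma z,\qquad Q=\prod_{\gamma'}(1-\gamma'z),\qquad f=DQ,\qquad\ip vw=\sum_n\kappa^nv_nw_n,$$
where $\gamma'$ runs over the other conjugates of $\gamma$. Then $f\in\Z[z]$ and $f(0)=1$. Fix $\lambda$ with $\max|\gamma'|<\lambda<1$. The $j$th coefficient of $1/Q$ is $O(\lambda^j)$, so $Q$ is invertible on bounded two-sided sequences. This is where the Pisot property is used.

For $b\in\R$, let $\Omega_b$ be the set of bounded $d\in\Z^\Z$ such that $e\definedas Q^{-1}d-b$ satisfies $\sup_n|e_n|\leq3$ and
\begin{equation}
2\ip e{Dg}+\ip{Dg}{Dg}\geq0
\label{min}
\end{equation}
for every finitely supported integer sequence $g$. A {\it word} of $\Omega_b$ is a finite block occurring in one of its members. We need three elementary properties.
\begin{enumerate}
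\item[(a)] $\Omega_b$ is invariant under translation of indices. For $b$ in a bounded interval, all digits $d_n$ lie in one finite set ${\mathcal A}$, since $d=Q(e+b)$.
\item[(b)] Given $b$ and $L$, every word of length $L$ of $\Omega_{b'}$ is a word of $\Omega_b$, provided that $b'$ is close enough to $b$. This follows by compactness, because the defining conditions are closed under convergence of $b$ and pointwise convergence of $d$ in ${\mathcal A}^\Z$.
\item[(c)] Inequality (\ref{min}) also holds for integer sequences $g$ with $g_n=0$ for $n<0$ and $g_n=O(\gamma^n)$. Indeed, truncating $g$ at index $N$ changes the left side by $O(\kappa^N\gamma^{2N})=O((\gamma/2)^N)$.
\end{enumerate}

\begin{lemma}
\label{limit}
Let $m$ be an optimal profile for a power law with shift $q$, and let $b=(\gamma-1)(q+1/2)$. Define
$$x_n=\sum_{j\geq1}2^{-j}m_{n+j}\quad(n\geq0),\qquad d_n=(fx)_n\quad(n\geq\deg f).$$
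Then $d$ is a bounded integer sequence. For each $L$, all its sufficiently late blocks of length $L$ are words of $\Omega_b$.
\end{lemma}

\begin{IEEEproof}
Completeness gives $x_n=2^{n+1}-\sum_{j\leq n}2^{n-j}m_j$, so $x_n$ and $d_n$ are integers. With $\xi$ as in Lemma~\ref{tail}, define the bounded sequences
$$y_n=m_n+q+\tfrac12-\xi\gamma^n,\qquad w_n=\sum_{j\geq1}2^{-j}y_{n+j},\qquad e=Dw.$$
Then $y=(2z-1)w$. Also $x_n+q+1/2-w_n$ is a constant multiple of $\gamma^n$, so $e=Dx-b$ and $d=Q(e+b)$. In particular, $d$ is bounded. Substituting $r(i)=i+q+o(1)$ into (\ref{exch}) gives
$$|y_{n+1}-\gamma y_n|\leq(3+\gamma)/2+o(1).$$
Each $e_n$ is an average of later differences of this form, so $|e_n|\leq3$ for large $n$.

For a fixed integer $u$, we have $r(m_n+u)=\xi\gamma^n+y_n+u-1/2+o(1)$. Therefore
$$a^np(m_n+u)=C\xi^{-s}\left[2^{-n}-\frac s\xi\,\kappa^n\left(y_n+u-\tfrac12+o(1)\right)\right].$$
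Summing over $u$ shows that, for a fixed integer $h$ of either sign,
\begin{equation}
a^n[T(m_n+h)-T(m_n)]=C\xi^{-s}\left[-h2^{-n}+\frac s{2\xi}\,\kappa^n\left(2hy_n+h^2+o(1)\right)\right].
\label{expand}
\end{equation}

Fix a finitely supported integer sequence $g$, and put $h_j=2g_{j-1}-g_j$. Then $\sum2^{-j}h_j=0$. Because $\nu_n\to\infty$, adding $h_j$ to $m_{N+j}$ for all $j$ gives a profile when $N$ is large. The first terms in (\ref{expand}) cancel, so optimality implies
\begin{equation}
\sum_j\kappa^j\left(2h_jy_{N+j}+h_j^2\right)\geq-o(1)\qquad(N\to\infty).
\label{second}
\end{equation}
For any sequence $v$,
$$\ip{(2z-1)v}{(2z-1)g}=\frac2\gamma\,\ip{Dv}{Dg},$$
since both sides equal $\sum_j\kappa^j[(1+2/\gamma)v_jg_j-2v_{j-1}g_j-2v_jg_{j-1}]$. Using this with $v_j=w_{N+j}$ and with $v=g$ turns (\ref{second}) into
$$2\sum_j\kappa^je_{N+j}(Dg)_j+\ip{Dg}{Dg}\geq-o(1).$$

Thus any pointwise limit $(d^*,e^*)$ of the translates $(d_{N+\cdot},e_{N+\cdot})$, $N\to\infty$, satisfies $d^*=Q(e^*+b)$, $\sup|e^*_n|\leq3$, and (\ref{min}). That is, $d^*\in\Omega_b$. If infinitely many blocks of length $L$ were not words of $\Omega_b$, a subsequential limit at their positions would give a contradiction.
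\end{IEEEproof}

The next lemma compares two solutions by passing to their pointwise minimum and maximum, a familiar device in submodular optimization~\cite{Topk}.

\begin{lemma}
\label{compare}
For each bounded interval $J$ there is a constant $K$ with the following property. Let $b,b'\in J$, $d\in\Omega_b$, and $d'\in\Omega_{b'}$. If $d_n=d'_n$ for $-L\leq n<0$ and $d_0>d'_0$, then $b'-b\leq K\lambda^L$.
\end{lemma}

\begin{IEEEproof}
Define $g$ by $g_n=0$ for $n<0$ and $(fg)_n=d_n-d'_n$ for $n\geq0$. It is an integer sequence with $g_0\geq1$. The sequence $Dg$ is $Q^{-1}$ applied to the part of $d-d'$ at nonnegative indices. It is therefore bounded, and $g_n=O(\gamma^n)$. The sequences $e$ and $e'$ attached to $d$ and $d'$ satisfy
$$e-e'=Dg+(b'-b)+\epsilon,$$
where $\epsilon$ is $Q^{-1}$ applied to the part of $d-d'$ at indices below $-L$. Hence $|\epsilon_n|\leq K_0\lambda^L$ for $n\geq0$, with $K_0$ independent of $b,b',d,d'$, and $L$.

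Write $g=g^+-g^-$ in positive and negative parts. By (c), we may apply (\ref{min}) to $e$ with $-g^+$ and to $e'$ with $g^+$. Adding gives $\ip{e-e'}{Dg^+}\leq\ip{Dg^+}{Dg^+}$. Therefore
$$\ip{b'-b+\epsilon}{Dg^+}\leq\ip{Dg^-}{Dg^+}=-\gamma\sum_n\kappa^n\left(g^-_ng^+_{n-1}+g^-_{n-1}g^+_n\right)\leq0.$$
Let $G=\sum\kappa^ng_n^+$, so that $1\leq G<\infty$. Since $\gamma\kappa=1/2$,
$$\ip1{Dg^+}=G/2,\qquad|\ip\epsilon{Dg^+}|\leq\tfrac32K_0\lambda^LG.$$
It follows that $b'-b\leq3K_0\lambda^L$.
\end{IEEEproof}

Say that a word $v$ {\it branches at} $b$ if it has two different one-digit extensions on the right that are words of $\Omega_b$. If $v$ branches at both $b$ and $b'$ with the same pair of digits, Lemma~\ref{compare} applies in both directions. Consequently:
\begin{enumerate}
\item[(d)] For a word of length at least $n$, the points of $J$ at which it branches are covered by $|{\mathcal A}|^2$ intervals of length $K\lambda^n$.
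\end{enumerate}

Bounding exceptional parameters by counting words is an established method for piecewise contractions~\cite{Gaiv,GaPi}. We have no subexponential bound on the number of words, so we group the parameters by entropy.

\begin{lemma}
\label{thin}
The set $E$ of those $b$ at which words of every length branch is closed and has Hausdorff dimension zero.
\end{lemma}

\begin{IEEEproof}
Suppose no word of length $L$ branches at $b$. By (b), applied to length $L+1$, the same holds near $b$. So $E$ is closed.

For $b\in E$, let $W_b(n)$ be the number of words of length $n$ of $\Omega_b$, and let $H(b)=\inf_n\frac1n\ln W_b(n)$. Fix a bounded interval $J$, a number $\varepsilon>0$, and an integer $j\geq0$. Consider
$$E_j=\{b\in E\cap J:\ j\varepsilon\leq H(b)<(j+1)\varepsilon\}.$$
Given $b_0\in E_j$, choose $L$ with $W_{b_0}(L)\leq\exp((j+1)\varepsilon L)$, and let $U$ be a neighborhood of $b_0$ in $J$ as in (b). Cutting words into blocks of length $L$ shows that the sets $\Omega_b$, $b\in U$, together have only $O(\exp((j+1)\varepsilon n))$ words of length $n$.

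For $b\in E_j\cap U$, let $B_b(n)$ be the number of words that branch at $b$ and have length in $[n,2n)$. Then $B_b(n)\geq1$. A word that does not branch has exactly one extension, so also
$$|{\mathcal A}|\,B_b(n)\geq W_b(2n)-W_b(n)\geq\exp(2j\varepsilon n)-O(\exp((j+1)\varepsilon n)).$$
Use the first bound if $j\leq1$ and the second if $j\geq2$. In either case,
$$B_b(n)\geq\exp(2(j-1)\varepsilon n)$$
for all large $n$, uniformly in $b\in E_j\cap U$.

Let $Z\subset E_j\cap U$ have all pairwise distances at least $\lambda^n$. By (d), each word is counted in $B_b(n)$ for at most $|{\mathcal A}|^2(K+1)$ points $b\in Z$. Hence
$$|Z|\exp(2(j-1)\varepsilon n)\leq\sum_{b\in Z}B_b(n)=O(\exp(2(j+1)\varepsilon n)),$$
so $|Z|=O(\exp(4\varepsilon n))$. Taking $Z$ maximal, we cover $E_j\cap U$ by that many intervals of length $2\lambda^n$. Its Hausdorff dimension is thus at most $4\varepsilon/\ln(1/\lambda)$. Countably many such sets cover $E$, and $\varepsilon$ is arbitrary.
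\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{generic}]
Let $E_\gamma=\{q:(\gamma-1)(q+1/2)\in E\}$. For $q\notin E_\gamma$ and an optimal profile $m$, take $b$, $x$, and $d$ as in Lemma~\ref{limit}. There is an $L$ such that no word of length $L$ branches at $b$. All late blocks of $d$ of length $L+1$ are words of $\Omega_b$, so each late digit is a fixed function of the preceding $L$ digits. Hence $d=fx$ is eventually periodic, and $\sum x_nz^n$ is rational. Since $m_n=2x_{n-1}-x_n$ for $n\geq1$, $M(z)$ is rational too. Lemma~\ref{real} completes the proof.
\end{IEEEproof}

For the golden ratio the limiting problem can be analyzed directly. No shift is exceptional, and optimal codes have a Fibonacci tail, much as those for light-tailed sources have a unary one.

\begin{theorem}
\label{golden}
Suppose $(2a)^{1/s}=\phi$, and let $P$ be a power law with exponent $s$ that has a shift. Then every optimal code satisfies $\nu_n=\nu_{n-1}+\nu_{n-2}$ for all large $n$, and has the same codeword lengths as a finite-state code.
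\end{theorem}

\begin{IEEEproof}
Here $Q=1+z/\phi$ and $f=1-z-z^2$. Take any member $d$ of $\Omega_b$, with its sequence $e$. Let $g_n=0$ for $n<0$, and choose $g_0=\pm1$ with $g_0e_0=-|e_0|$. For $n\geq1$, choose integers $g_n$ successively so that $|e_n+(Dg)_n|\leq1/2$. Then $g_n=O(\phi^n)$, and (c) gives
$$e_0^2\leq\sum_{n\geq0}\kappa^ne_n^2\leq\sum_{n\geq0}\kappa^n(e_n+(Dg)_n)^2\leq(|e_0|-1)^2+\frac1{4\sqrt5}.$$
Thus $|e_0|<0.56$, and by translation $|e_n|<0.56$ for all $n$.

The numbers $v_n=e_n+e_{n-1}/\phi=d_n-\phi b$ therefore lie in $(-1,1)$. So $v_n\in\{t,t-1\}$, where $t$ is the fractional part of $-\phi b$. If $t\leq1/2$, the pair $(v_{n-1},v_n)=(t,t-1)$ would give
$$e_n=-1+(t+e_{n-2})/\phi^2<-0.59,$$
which is impossible. If $t>1/2$, the pair $(t-1,t)$ would give $e_n=1+(t-1+e_{n-2})/\phi^2>0.59$, which is also impossible.

So $\Omega_b$ uses at most two digits, and its words change between them in only one direction. The digit sequence of Lemma~\ref{limit} is consequently eventually constant. Since $\nu=(1-z)(2z-1)x$, we get $(f\nu)_n=0$ for large $n$. Lemma~\ref{real} gives the last assertion.
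\end{IEEEproof}

Two questions remain open. We do not know whether some Pisot number really requires a nonempty exceptional set; in particular, we do not settle the zeta distribution for every Pisot $\gamma$. For Salem $\gamma$, we do not know whether finite-state optimal codes exist for almost all shifts.

\section{Redundancy Penalties}
\label{red}

Baer~\cite{Baer07} also considers the exponential redundancy of order $\tau>0$,
$$R_\tau\definedas\frac1\tau\log_2\sum_ip(i)^{1+\tau}2^{\tau l(i)},$$
and its limit as $\tau\to\infty$, the maximal pointwise redundancy $R^*\definedas\sup_i[l(i)+\log_2p(i)]$ of~\cite{DrSz}.

Minimizing $R_\tau$ is the same as minimizing (\ref{pen}) with $a=2^\tau$ for the distribution proportional to $p(i)^{1+\tau}$. This is a power law with exponent $s(1+\tau)$ and the same $r(i)$. Its growth rate is
$$(2\cdot2^\tau)^{1/(s(1+\tau))}=2^{1/s},$$
whatever the value of $\tau$. Theorems~\ref{crit}, \ref{generic}, and~\ref{golden} therefore hold for every $R_\tau$ with $\gamma=2^{1/s}$, exactly as for expected length. Theorem~\ref{fib} carries over for $k\geq3$, and for $k=2$ when $s(1+\tau)\leq2$.

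A code that minimizes every $R_\tau$ also minimizes the pointwise limit $R^*$. This gives the following.

\begin{corollary}
For $k\geq3$ and the zeta distribution with exponent $1/\log_2\phi_k$, the code F$k$ simultaneously minimizes expected length, $R_\tau$ for every $\tau>0$, and maximal pointwise redundancy.
\end{corollary}

\end{document}
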